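# EXACT DIMENSION OF SETS OF MINIMIZERS IN NONSMOOTH VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\mathbb R^m\to\mathbb R^n$, $m\ge n\ge2$, be minimized with respect to a cone with an interior point $e$. We find the largest dimension which the set of local weakly efficient points of $f+\langle p,\cdot\rangle e$ can have for a set of $p$ of positive measure. For locally Lipschitz functions it equals $\min\{(m+n-1)/2,\,2(n-1)\}$. For $C^{1,\alpha}$ functions we find the exact value for the minimizers at which the derivative has rank $n-1$. We also show, without any perturbation, that the isolated minimizers of second order at which $f$ is ℓ-stable and $f'$ has rank $r$ form a set of dimension at most $\min\{m,2(n-1)-r\}$, and that a $C^{1,1}$ function attains this value.

## 1. Introduction, notations and preliminaries

For generic smooth problems with $n$ criteria, the local Pareto optima form a set of dimension at most $n-1$. This goes back to Smale [13] and de Melo [3]; see [7] for stratifications and [6] for generic linear perturbations. These works rely on transversality and on at least two continuous derivatives.

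Second-order optimality conditions need less smoothness. Ginchev, Guerraggio and Rocca [5] characterized the isolated minimizers of $C^{1,1}$ functions, and Bednařík and Pastor [1] did so for functions which are only ℓ-stable at the point considered. Such conditions examine one point at a time. We ask how large the whole set of minimizers can become when the smoothness decreases.

Throughout, $m\ge n\ge2$ and $d:=n-1$. Our first answer concerns the points which satisfy the conditions of [1]. Those at which the derivative has rank $r$ form a set of dimension at most $\min\{m,2d-r\}$. The bound drops to $r$ where the second-order Dini derivative is single-valued (Thm. 2.1).

Our second answer concerns all weakly efficient points, after almost every linear perturbation along one interior direction of the cone. Put
$$D_\alpha:=\min\Big\{d+\frac{1-\alpha}{2}(m-d),\ \frac{2d}{1+\alpha}\Big\},\qquad 0\le\alpha\le1 .$$
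The dimension is at most $D_0$ for locally Lipschitz functions. It is at most $D_\alpha$ for the minimizers of a $C^{1,\alpha}$ function at which the derivative has rank $d$ (Thm. 3.1).

All these bounds are attained (Thm. 4.1). For two Lipschitz criteria, for instance, the exact value is $3/2$ in two variables and $2$ in three or more. Without the rank condition there is a jump at $C^{1,1}$: the value $2d$ is attained for each $\alpha<1$ when $m$ is large, whereas ℓ-stability gives $d$.

We now fix the notation. The cone $C\subset\mathbb R^n$ is closed, convex and pointed, and $e\in\operatorname{int}C$. Its positive polar cone is $C'$, and $\Gamma$ is the set of unit vectors of $C'$. We put $\sigma(v):=\operatorname{dist}(v,-C)=\max\{0,\max_{\xi\in\Gamma}\langle\xi,v\rangle\}$ and
$$f_p(x):=f(x)+\langle p,x\rangle e,\qquad p\in\mathbb R^m .$$
The class $C^{1,\alpha}$ consists of the functions with a locally $\alpha$-Hölder derivative, and $C^{1,0}:=C^1$.

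By $N(A,\delta)$ we denote the number of closed cubes of the $\delta$-grid which meet $A$. The Hausdorff and packing dimensions are $\dim_H\le\dim_P$; the latter is countably stable and does not exceed the upper box dimension [8]. A set is *countably $r$-rectifiable* if it is a countable union of Lipschitz images of subsets of $\mathbb R^r$. The signs $\lesssim$ and $\asymp$ hide constants independent of the points and scales considered.

**Definition 1.1.** Let $f:\mathbb R^m\to\mathbb R^n$ and $x\in\mathbb R^m$.

(a) The point $x$ is a *w-minimizer* if $f(y)-f(x)\notin-\operatorname{int}C$ for all $y$ near $x$.

(b) It is an *isolated minimizer of second order* if $\sigma(f(y)-f(x))\ge A\|y-x\|^2$ for some $A>0$ and all $y$ near $x$.

(c) Put $f^\ell(y;u)(\xi):=\liminf_{t\downarrow0}\langle\xi,f(y+tu)-f(y)\rangle/t$. The function $f$ is *ℓ-stable* at $x$ if there is $K$ such that $|f^\ell(y;u)(\xi)-f^\ell(x;u)(\xi)|\le K\|y-x\|$ for all $y$ near $x$, all unit vectors $u$ and all $\xi\in\Gamma$.

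We denote the sets of points in (a) and (b) by $W(f)$ and $I(f)$, so that $I(f)\subset W(f)$. Their subsets on which $f'(x)$ exists and has rank $r$ are $W_r(f)$ and $I_r(f)$. Finally, $f''_D(x;u)$ is the set of cluster points of $(2/t^2)(f(x+tu)-f(x)-tf'(x)u)$ as $t\downarrow0$.

**Theorem 1.1** ([1], Thms. 3.3 and 3.4). Let $f$ be ℓ-stable at $x$ and put $\Gamma(x):=\{\xi\in\Gamma:\xi f'(x)=0\}$. Then $x\in I(f)$ if and only if $\Gamma(x)\ne\emptyset$ and
$$\min_{y\in f''_D(x;u)}\ \max_{\xi\in\Gamma(x)}\langle\xi,y\rangle>0$$
for every unit vector $u$ with $f'(x)u\in-C$.

The notions above are invariant under linear changes of coordinates in $\mathbb R^n$. Taking a functional from $\operatorname{int}C'$ as the last coordinate, we may suppose that $\mathbb R^n=\mathbb R^d\times\mathbb R$, $e=(0,1)$, and that for some $M\ge1$
$$\{(z,t):t\ge M\|z\|\}\subset C\subset\{(z,t):t\ge\|z\|/M\}. \tag{1.1}$$
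Consequently,
$$2\sigma(z,t)\ge t+\|z\|/M,\qquad\text{and}\qquad \sigma(z,t)\le\|z\|\ \text{ if }t\le0. \tag{1.2}$$
We write $f=(h,F)$ and $f_p=(h,F_p)$. If $f$ is differentiable at $x\in W(f)$, then $e\notin\operatorname{Im}f'(x)$. Hence
$$F'(x)=\lambda h'(x)\ \text{ for some }\lambda\in\mathbb R^d,\qquad \operatorname{rank}f'(x)=\operatorname{rank}h'(x)\le d. \tag{1.3}$$

## 2. Isolated minimizers of ℓ-stable functions

**Lemma 2.1.** Let $f$ be ℓ-stable at $x$. Then there is $K$ such that
$$\|f(x+v)-f(x)-f'(x)v\|\le K\|v\|^2\quad\text{for }\|v\|\le1/K. \tag{2.1}$$
If moreover every $f''_D(x;u)$ is a singleton, then $f(x+v)=f(x)+f'(x)v+Q_x(v)+o(\|v\|^2)$, where $Q_x$ is continuous and positively homogeneous of degree two.

*Proof.* By [1], Propositions 2.1 and 2.2, $f$ is Lipschitz near $x$ and differentiable at $x$. Since $\Gamma$ spans $\mathbb R^n$, ℓ-stability gives $\|f'(y)-f'(x)\|\lesssim\|y-x\|$ for almost all $y$ near $x$. So $y\mapsto f(y)-f'(x)y$ has Lipschitz constant $O(t)$ on the ball of radius $t$ about $x$. This proves (2.1). It also shows that the quotients defining $f_D''(x;u)$ are bounded and equi-Lipschitz for $\|u\|\le1$. If their cluster points are unique, they therefore converge uniformly. □

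Suppose that (2.1) holds at $x$ and $x'$ with the same $K$, and $\|x'-x\|\le1/(2K)$. Comparing the two expansions at $x'$ and at $x'+u$, where $\|u\|=\|x'-x\|$, we get
$$\|f'(x')-f'(x)\|\le6K\|x'-x\|. \tag{2.2}$$

**Theorem 2.1.** Let $f:\mathbb R^m\to\mathbb R^n$ be any function, $0\le r\le d$, and let $E$ be the set of points of $I_r(f)$ at which $f$ is ℓ-stable.

(a) We have $\dim_PE\le\min\{m,2d-r\}$. If $r=d$, then $E$ is countably $d$-rectifiable.

(b) The points of $E$ at which every $f''_D(x;u)$ is a singleton form a countably $r$-rectifiable set.

*Proof.*

*Step 1.* Write $T_x=f'(x)$. After a countable decomposition of $E$, using (1.3), we may fix $K$ and a projection $\pi:\mathbb R^n\to\mathbb R^r$ onto $r$ of the first $d$ coordinates such that, for all $x\in E$:

- (2.1) holds, and $\|f(x)\|,\|T_x\|\le K$;
- $K\sigma(f(y)-f(x))\ge\|y-x\|^2$ for $\|y-x\|\le1/K$;
- $\pi T_x$ has a right inverse $S_x$ with $\|S_x\|\le K$.

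We may also take the diameter of $E$ as small as we wish. The constants below depend only on $K,m,n$.

Put $B_x=T_xS_x$ and $\Pi_x=\mathrm{Id}-B_x\pi$. Since $T_x$ has rank $r$, we have $\Pi_xT_x=0$. Hence $B_{x'}-B_x=\Pi_x(T_{x'}-T_x)S_{x'}$, and $x\mapsto B_x$ is Lipschitz on $E$ by (2.2).

Let $x,x'\in E$, $v=x'-x$, $a=\pi f(x)$ and $a'=\pi f(x')$. For $y=x'+S_{x'}(a-a')$, inequality (2.1) at $x'$ gives
$$f(y)-f(x)=\Pi_{x'}(f(x')-f(x))+O(\|a'-a\|^2).$$
The growth condition at $x$ now yields
$$\|v\|^2\lesssim\sigma\big(\Pi_{x'}(f(x')-f(x))\big)+\|a'-a\|^2. \tag{2.3}$$

*Step 2.* Fix $a_0\in\mathbb R^r$ and $\delta\le1$. Consider the points $x\in E$ with $\|\pi f(x)-a_0\|\le\delta$, and put $g(x)=f(x)+B_x(a_0-\pi f(x))$. For two such points,
$$g(x')-g(x)=\Pi_{x'}(f(x')-f(x))+(B_{x'}-B_x)(a_0-a).$$
So (2.3) gives $\|v\|^2\lesssim\sigma(g(x')-g(x))+\delta\|v\|+\delta^2$. Interchanging $x$ and $x'$ if necessary, we may suppose that the last coordinate of $g(x')-g(x)$ is nonpositive. Let $\bar g$ consist of the first $d$ coordinates of $g$. By (1.2),
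$$\|v\|\lesssim\delta+\|\bar g(x')-\bar g(x)\|^{1/2}.$$

As $\pi g=a_0$, the values of $\bar g$ lie in a bounded part of a $(d-r)$-plane. The points considered are thus covered by $O(\delta^{-2(d-r)})$ sets of diameter $O(\delta)$. Since $O(\delta^{-r})$ values of $a_0$ suffice, $N(E,\delta)\lesssim\delta^{-(2d-r)}$.

If $r=d$, then $\bar g$ is constant. The choice $a_0=a$, $\delta=\|a'-a\|$ gives $\|v\|\lesssim\|a'-a\|$, so $E$ is a Lipschitz image of $\pi f(E)$. This proves (a).

*Step 3.* Fix $\eta>0$, small in terms of $K,m,n$. The space of continuous maps from the unit sphere to $\mathbb R^n$ is separable. By Lemma 2.1 and a further countable decomposition, we may suppose in (b) that one positively 2-homogeneous map $Q$ satisfies
$$\|f(x+u)-f(x)-T_xu-Q(u)\|\le\eta\|u\|^2$$
for all $x\in E$ and $\|u\|\le2\operatorname{diam}E$. Apply this to the pairs $(x,v)$, $(x,2v)$, $(x',v)$ and eliminate $Q(v)$ and $f(x+2v)$. We obtain
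$$f(x')-f(x)=\tfrac12(T_x+T_{x'})v+O(\eta\|v\|^2).$$
Now $\Pi_{x'}T_{x'}=0$, $\ \Pi_{x'}T_xv=(B_x-B_{x'})\pi T_xv$, and $\|\pi T_xv\|\le\|a'-a\|+K\|v\|^2$. Thus (2.3) gives
$$\|v\|^2\lesssim(\eta+\|v\|)\|v\|^2+\|v\|\,\|a'-a\|+\|a'-a\|^2 .$$
Since $\eta$ and $\operatorname{diam}E$ are small, $\|v\|\lesssim\|a'-a\|$, and (b) follows. □

## 3. Upper estimates for almost all perturbations

We start with a scalar problem. For $\varphi:X\to\mathbb R$, $X\subset\mathbb R^m$, put
$$X_\varepsilon(p):=\{x\in X:\varphi(x)+\langle p,x\rangle\le\varphi(y)+\langle p,y\rangle+\varepsilon\ \text{ for all }y\in X\}.$$
Let $P$ be a fixed ball of parameters. Integrals over $P$ are upper integrals. We use two simple facts. First, the sections $Z_p$ of a set $Z\subset\mathbb R^m\times P$ satisfy
$$\int_PN(Z_p,\delta)\,dp\le\delta^mN(Z,\delta). \tag{3.1}$$
Second, if $\int_PN(Z_p,\delta)\,dp\lesssim\delta^{-t}$, then almost every $Z_p$ has upper box dimension at most $t$. This follows from the Borel–Cantelli lemma along $\delta=2^{-j}$.

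Part (a) of the next lemma uses Minty's parametrization [10]. Part (b) uses the Fourier method for projections, as in [4]; Orponen [12] applied that method to the related problem of visible parts.

**Lemma 3.1.** Let $0<\varepsilon\le1$ and $K\ge1$. With constants depending only on $m,K,P$:

(a) if $X$ lies in the ball of radius $K$ about $0$, then $\int_PN(X_\varepsilon(p),\sqrt\varepsilon)\,dp\lesssim1$;

(b) if $X$ is finite and $(\varepsilon/K)$-separated, then $\int_P\#X_\varepsilon(p)\,dp\lesssim\sqrt{\#X}$.

*Proof.* (a) Let $Z=\{(x,p):p\in P,\ x\in X_\varepsilon(p)\}$. Two points of $Z$ satisfy $\langle p-p',x-x'\rangle\le2\varepsilon$, that is,
$$\|x-x'\|^2+\|p-p'\|^2\le\|(x-p)-(x'-p')\|^2+4\varepsilon .$$
Sorting the points by the value of $x-p$, we get $N(Z,\sqrt\varepsilon)\lesssim\varepsilon^{-m/2}$. Now use (3.1).

(b) Dividing $X$ and $\varphi$ by $\varepsilon$, we may suppose that $\varepsilon=1$. The function
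$$\psi=\sum_{j=0}^{m+1}(-1)^j\binom{m+1}{j}\mathbf 1_{[2j,\infty)}$$
has compact support, and $|\hat\psi(\omega)|=|1-e^{-2i\omega}|^{m+1}/|\omega|\lesssim\min\{|\omega|^m,|\omega|^{-1}\}$. Put
$$u_p(t)=\sum_{x\in X}\psi\big(t-\varphi(x)-\langle p,x\rangle\big),$$
and let $t_0$ be the minimum of $\varphi+\langle p,\cdot\rangle$ on $X$. For $t\in[t_0+1,t_0+2)$ only the term $j=0$ contributes, so $u_p(t)\ge\#X_1(p)$. Thus $(\#X_1(p))^2\le\int u_p^2\,dt$.

Average this with respect to the standard Gaussian measure in $p$. By Plancherel's theorem and the separation of $X$,
$$\int_P(\#X_1(p))^2dp\lesssim\int|\hat\psi(\omega)|^2\sum_{x,y\in X}e^{-\omega^2\|x-y\|^2/2}\,d\omega\lesssim\#X\int|\hat\psi(\omega)|^2(1+|\omega|^{-m})\,d\omega .$$
The last integral is finite, and the Cauchy–Schwarz inequality gives (b). □

In the next proof we sort the minimizers according to the values of $d$ criteria. The same device is used to count Pareto optima of discrete problems in [2,11].

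**Theorem 3.1.** Let $f:\mathbb R^m\to\mathbb R^n$ be any function, and let $t$ be the packing dimension of its graph. The following hold for almost all $p\in\mathbb R^m$.

(a) $\dim_PW(f_p)\le\min\{(t+d)/2,\,2d\}$. In particular, $\dim_PW(f_p)\le D_0$ if $f$ is locally Lipschitz.

(b) If $f\in C^{1,\alpha}$, $0<\alpha\le1$, then $\dim_PW_d(f_p)\le D_\alpha$.

(c) The points of $W(f_p)$ at which $f$ is ℓ-stable form a set of packing dimension at most $d$.

*Proof.* For $X\subset\mathbb R^m$ put
$$E_p(X)=\{x\in X:F_p(y)-F_p(x)\ge-M\|h(y)-h(x)\|\ \text{ for all }y\in X\}.$$
By (1.1), a point of $W(f_p)$ belongs to $E_p(X)$ for every set $X$ which contains it and has sufficiently small diameter.

(a) Fix $t'>t$. Split the graph into countably many bounded sets of upper box dimension less than $t'$, and intersect their projections to $\mathbb R^m$ with rational balls. It suffices to estimate $E_p(X)$ for one of the resulting sets $X$.

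For each cube $Q$ of the $\varepsilon$-grid in $\mathbb R^d$, let $X^Q=X\cap h^{-1}(Q)$. Only $O(\varepsilon^{-d})$ of these sets are nonempty. Each point of $E_p(X)\cap X^Q$ minimizes $F_p$ on $X^Q$ up to $O(\varepsilon)$. Lemma 3.1(a) gives $\int_PN(E_p(X),\sqrt\varepsilon)\,dp\lesssim\varepsilon^{-d}$, whence the bound $2d$.

Next choose a maximal $\varepsilon$-separated set $Y^Q\subset X^Q$, and define on it
$$\varphi(y)=\inf\{F(x):x\in X^Q,\ \|x-y\|\le\varepsilon\}.$$
If $y\in Y^Q$ lies within $\varepsilon$ of a point of $E_p(X)\cap X^Q$, then $y$ minimizes $\varphi+\langle p,\cdot\rangle$ on $Y^Q$ up to $O(\varepsilon)$. Also $\sum_Q\#Y^Q\lesssim\varepsilon^{-t'}$, because each $\varepsilon$-cube meeting the graph of $f|_X$ accounts for boundedly many of these points. By Lemma 3.1(b),
$$\int_PN(E_p(X),\varepsilon)\,dp\lesssim\sum_Q\sqrt{\#Y^Q}\lesssim\varepsilon^{-(d+t')/2}.$$
Let $t'\downarrow t$ along a sequence.

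(b) Put $s=1+\alpha$ and $k=m-d$. By (1.3), it suffices to estimate $E_p(B)\cap B'$ for closed rational balls $B'\subset\operatorname{int}B$ such that $h'$ is surjective on $B$. Cover $B'$ by finitely many neighbourhoods in $B$ with the following property. After reordering the coordinates as $x=(a,b)\in\mathbb R^d\times\mathbb R^k$, the map $x\mapsto(z,b)=(h(x),b)$ is a $C^{1,\alpha}$ diffeomorphism onto a product $Z\times V$ of closed balls.

Write $p=(p',p'')$ accordingly, and put $\Phi(z,b)=F(x)+\langle p',a\rangle$. The image of $E_p(B)$ in this chart lies in
$$A_p=\{(z,b)\in Z\times V: b\text{ minimizes }\Phi(z,\cdot)+\langle p'',\cdot\rangle\text{ on }V\}.$$
These sets have a closed graph in $p$, so $N(A_p,\delta)$ is a Borel function of $p$. We may therefore fix $p'$ and integrate in $p''$ first.

Let $K$ bound the partial gradient $\Phi_z$ and its $\alpha$-Hölder constant, uniformly for $p\in P$. For small $\delta$, put $\mu=4K\delta^{\alpha-1}$ and
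$$\varphi_\zeta(b)=\max_{z\in Z}\Big\{\Phi(z,b)-\frac\mu2\|z-\zeta\|^2\Big\},\qquad\zeta\in\delta\mathbb Z^d .$$
To each $(z_0,b_0)\in A_p$ assign a point $\zeta$ with
$$\|z_0-\Phi_z(z_0,b_0)/\mu-\zeta\|\le\sqrt d\,\delta. \tag{3.2}$$
A fixed set of $O(\delta^{-d})$ points $\zeta$ suffices.

For $b=b_0$, replacing $z_0$ by $z_0+u$ increases the expression in braces by at most
$$\mu\sqrt d\,\delta\|u\|+K\|u\|^s-\frac\mu2\|u\|^2\le K\delta^s+\mu d\delta^2\lesssim\delta^s .$$
Here we used $\|u\|^s\le\delta^s+\delta^{s-2}\|u\|^2$. Hence, for every $b\in V$,
$$\varphi_\zeta(b_0)+\langle p'',b_0\rangle\le\Phi(z_0,b)+\langle p'',b\rangle-\frac\mu2\|z_0-\zeta\|^2+O(\delta^s)\le\varphi_\zeta(b)+\langle p'',b\rangle+O(\delta^s).$$
Thus $b_0$ is an approximate minimizer for $\varphi_\zeta$, and Lemma 3.1(a) applies in $\mathbb R^k$.

If $(z_0,b_0)$ and $(z_1,b_1)$ have the same $\zeta$, then (3.2) and the inequality $\delta^{1-\alpha}\theta^\alpha\le\delta+\theta$ give
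$$\|z_1-z_0\|\le2\sqrt d\,\delta+\tfrac14\big(\delta+\|z_1-z_0\|+\|b_1-b_0\|\big).$$
So $\|z_1-z_0\|\lesssim\delta+\|b_1-b_0\|$. Put $\rho=\delta^{s/2}\ge\delta$. Summing over $\zeta$, we obtain
$$\int_PN(A_p,\rho)\,dp\lesssim\delta^{-d}=\rho^{-2d/s},\qquad\int_PN(A_p,\delta)\,dp\lesssim\delta^{-d}(\rho/\delta)^k=\delta^{-d-k(1-\alpha)/2}.$$
These estimates give the two terms of $D_\alpha$.

(c) By (2.1) and (2.2), the points of ℓ-stability split into countably many bounded sets $X$ on which $f'$ is Lipschitz. By (1.3), each pair $(x,p)$ with $x\in X\cap W(f_p)$ lies in one of the sets
$$\{(x,\lambda h'(x)-F'(x)):x\in X,\ \|\lambda\|\le j\},\qquad j\in\mathbb N .$$
Each of them meets $O(\delta^{-m-d})$ cubes of side $\delta$. Apply (3.1). □

**Corollary 3.1.** The bound $D_0$ for locally Lipschitz functions and the bound in Theorem 3.1(b) hold with $f+L$ in place of $f_p$, for almost all linear maps $L:\mathbb R^m\to\mathbb R^n$.

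*Proof.* Write $L=(L',p)$ and form the sets $E_p(B)\cap B'$ with $h+L'$ in place of $h$. They have a closed graph in $L$, so their upper box dimension is a Borel function of $L$. The preceding proof bounds it for each $L'$ and almost all $p$, in (b) under the open condition that $h'+L'$ is surjective on $B$. Apply Fubini's theorem. □

## 4. Exactness of the estimates

We prescribe a function on a compact set and then extend it, as in Whitney's example [15]. Let $0\le r\le d$, and let $a(x)$ denote the first $r$ coordinates of $x\in\mathbb R^m$.

**Lemma 4.1.** Let $0<\alpha\le1$, $s=1+\alpha$, and let $S\subset\mathbb R^m$ be compact. Let $F:S\to\mathbb R$, $q:S\to\mathbb R^m$, $g:S\to\mathbb R^{d-r}$, and put
$$R(x,x')=F(x')-F(x)-\langle q(x),x'-x\rangle .$$
Suppose that there are $c,K>0$ such that for any distinct $x,x'\in S$ some number $\omega$ satisfies
$$c\|x'-x\|^2\le\omega\le K\|x'-x\|^s, \tag{4.1}$$
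$$|R(x,x')|+\|g(x')-g(x)\|+\|q(x')-q(x)\|^{s/\alpha}\le K\omega, \tag{4.2}$$
$$R(x,x')+K\big(\|a(x'-x)\|^s+\|g(x')-g(x)\|\big)\ge c\,\omega. \tag{4.3}$$
Then there is a $C^{1,\alpha}$ function $f=(a,\tilde g,\tilde F)$ on $\mathbb R^m$ such that $x\in I_r(f_p)$ whenever $x\in S$, $\ p+q(x)\in\mathbb R^r\times\{0\}$ and $\|p+q(x)\|\le1/(4M)$.

*Proof.* By (4.1), (4.2) and Whitney's extension theorem, $F$ and $g$ extend to functions with $\alpha$-Hölder derivatives such that $F'=q$ and $g'=0$ on $S$. Let $\Delta\asymp\operatorname{dist}(\cdot,S)$ be the regularized distance; for both tools see [14], Chapter VI. The bounds $\|\Delta'\|\lesssim1$ and $\|\Delta''\|\lesssim1/\Delta$ off $S$ show that $\Delta^s$ is $C^{1,\alpha}$, with zero derivative on $S$. Put $\tilde F=F+H\Delta^s$ and $\tilde g=Hg$ for a large constant $H$.

Let $x\in S$ and $\|y-x\|\le1$. Let $x'\in S$ be nearest to $y$, put $\theta=\|y-x'\|$, and take $\omega=0$ if $x'=x$. By (4.2) and Young's inequality,
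$$F(y)-F(x)-\langle q(x),y-x\rangle\ge R(x,x')-\|q(x')-q(x)\|\theta-O(\theta^s)\ge R(x,x')-\tfrac c2\omega-O(\theta^s).$$
Further, $\|a(x'-x)\|^s\le2\|a(y-x)\|^s+2\theta^s$ and $\|g(y)-g(x')\|\lesssim\theta^s$. For large $H$, (4.3) and (4.1) therefore give
$$\tilde F(y)-\tilde F(x)-\langle q(x),y-x\rangle+2K\|a(y-x)\|^s+K\|g(y)-g(x)\|\ge\tfrac c2\omega+\theta^s\gtrsim\|y-x\|^2 .$$

Take also $H\ge2MK$, and write $f_p(y)-f_p(x)=(z,t)$. For $y$ near $x$ we have $2K\|a(y-x)\|^s\le\|a(y-x)\|/(4M)$, so the left-hand side is at most $t+\|z\|/M$. Thus $x\in I(f_p)$ by (1.2). The rank is $r$ by (1.3). □

**Theorem 4.1.**

(a) For each $0\le r\le d$ there is a $C^{1,1}$ function $f$ with $\dim_HI_r(f)=\min\{m,2d-r\}$, and a polynomial map $f$ with $\dim_HI_r(f)=r$.

(b) For each $0\le\alpha\le1$ there is a $C^{1,\alpha}$ function $f$ such that $W(f_p)=W_d(f_p)$ and $\dim_HI(f_p)\ge D_\alpha$ for every $p\in\mathbb R^m$.

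(c) If $0<\alpha<1$ and $m\ge\frac{3-\alpha}{1-\alpha}\,d$, there is a $C^{1,\alpha}$ function $f$ such that $\dim_HI_0(f_p)\ge2d$ for every $p\in\mathbb R^m$.

By Theorem 3.1, for almost all $p$ the sets $I(f_p)$ and $W(f_p)$ then have Hausdorff and packing dimension exactly $D_\alpha$ in (b), and exactly $2d$ in (c).

*Proof.* In Steps 1–4 we approach the stated dimensions arbitrarily closely. In Step 5 we combine the examples.

*Step 1. The examples for (a).* The polynomial map is $(a,b)\mapsto(a,0,\|b\|^2)$, where $(a,b)\in\mathbb R^r\times\mathbb R^{m-r}$. It also settles the first assertion for $r=d$.

Let $r<d$ and let $\rho>0$ be small. Choose a set $\mathcal Z$ with $\#\mathcal Z\asymp\rho^{-\min\{m-r,\,2(d-r)\}}$ and injections
$$\tau:\mathcal Z\to5\rho\mathbb Z^{m-r}\cap[0,1]^{m-r},\qquad\gamma:\mathcal Z\to5\rho^2\mathbb Z^{d-r}\cap[0,1]^{d-r}.$$
Let $S$ consist of the points $(a,b)$ with $a\in[0,1]^r$ and $b=\sum_{j\ge0}\rho^j\tau(\zeta_j)$, $\zeta_j\in\mathcal Z$. Put $g(a,b)=\sum_{j\ge0}\rho^{2j}\gamma(\zeta_j)$, $F=0$ and $q=0$.

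Looking at the first differing digit, we see that $\|g(a,b)-g(a',b')\|$ is comparable to $\|b-b'\|^2$, with constants depending on $\rho$. Lemma 4.1 applies with $\alpha=1$ and $\omega=\|x'-x\|^2$, and gives $S\subset I_r(f)$. Finally,
$$\dim_HS=r+\frac{\log\#\mathcal Z}{\log(1/\rho)}\to\min\{m,2d-r\}\quad\text{as }\rho\to0 .$$

*Step 2. The construction for (b) and (c).* Let $\alpha>0$ and $s=1+\alpha$. For small $\varepsilon$, put $w=\varepsilon^{1/s}$ and $\rho=\varepsilon^{1/2}$. Set $r=l=d$ in case (b), and $r=0$, $l=m-2d$ in case (c).

Define diagonal $m\times m$ matrices by $\Lambda_i=w$ for $i\le l$, $\ \Lambda_i=\rho$ for $i>l$, and $\Theta=\varepsilon\Lambda^{-1}$. Then $\Lambda_i\le\Theta_i\le1/2$ and $\Theta_i^2\ge\varepsilon$.

Let $J=24m$. We take a set $\mathcal Z$ divided into classes of $\nu$ elements, indexed by $(\mathbb Z/J\mathbb Z)^m$, and maps
$$\tau^1:\mathcal Z\to5w\mathbb Z^l\cap[0,1]^l,\qquad\tau^2:\mathcal Z\to5\rho\mathbb Z^{m-l}\cap[0,1]^{m-l},\qquad\gamma:\mathcal Z\to5\varepsilon\mathbb Z^{d-r}\cap[0,1]^{d-r}.$$
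They are chosen as follows, with constants independent of $\varepsilon$.

- In case (b), $\nu\asymp w^{-d}$, the map $\tau^1$ is injective, and $\tau^2$ distributes each class as evenly as possible over its target. The map $\gamma$ is absent.
- In case (c), $\nu\asymp\varepsilon^{-d}$, all three maps are injective, and $\tau^1$ takes values in $[0,w^\alpha/2]^l$. This is possible because $(1-\alpha)l\ge sd$ and $m-l=2d$.

Write $\tau=(\tau^1,\tau^2)$. A *letter* is a pair $(\kappa,\zeta)$, where $\kappa\in\Theta\mathbb Z^m\cap[0,1]^m$, $\ a(\kappa)=0$, and $\zeta$ lies in the class indexed by $\Theta^{-1}\kappa$ modulo $J$. To a sequence of letters $(\kappa_j,\zeta_j)_{j\ge0}$ we assign $q_j=\sum_{i<j}\Theta^i\kappa_i$ and
$$x=\sum_j\Lambda^j(\kappa_j+\tau(\zeta_j)),\qquad q=\sum_j\Theta^j\kappa_j,\qquad g=\sum_j\varepsilon^j\gamma(\zeta_j),$$
$$F=\sum_j\Big(\big\langle q_j,\Lambda^j(\kappa_j+\tau(\zeta_j))\big\rangle+\tfrac12\varepsilon^j\|\kappa_j\|^2\Big).$$
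Let $S$ be the compact set of all such $x$.

*Step 3. The assumptions of Lemma 4.1.* In this step constants may depend on $\varepsilon$. Let two sequences first differ at the index $j$, and take $\omega=\varepsilon^j$.

For two distinct letters, the vectors $\kappa+\tau(\zeta)$ differ by at least $5\Lambda_i$ in some coordinate $i$. Indeed, if $\zeta=\zeta'$, then $\kappa'-\kappa\in J\Theta\mathbb Z^m\setminus\{0\}$. If $\zeta\ne\zeta'$, use a coordinate in which the values of $\tau^1$ differ. In case (b) the digits $\kappa$ vanish there. In case (c) they are multiples of $w^\alpha$, while the difference of the values of $\tau^1$ lies between $5w$ and $w^\alpha/2$.

The later digits contribute at most $4\Lambda_i^{j+1}$ to this coordinate. So $w^{j+1}\le\|x'-x\|\lesssim\rho^j$. This proves (4.1) and shows that $F,q,g$ are functions on $S$.

Next we have
$$F(x')-\langle q,x'\rangle=\sum_i\Big(\big\langle q'_i-q,\Lambda^i(\kappa'_i+\tau(\zeta'_i))\big\rangle+\tfrac12\varepsilon^i\|\kappa'_i\|^2\Big). \tag{4.4}$$
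Subtracting the same expression for $x$ gives $R(x,x')$. The terms with $i<j$ cancel. Since $\Lambda\Theta=\varepsilon\,\mathrm{Id}$, the result is $\varepsilon^jR_0$, where $R_0$ is the remainder for the two sequences with their first $j$ letters deleted. Thus $|R(x,x')|\lesssim\varepsilon^j$. Also $\|g'-g\|\lesssim\varepsilon^j$ and $\|q'-q\|\lesssim w^{\alpha j}$, so (4.2) holds.

If $\zeta_j\ne\zeta_j'$, then $\|a(x'-x)\|^s\ge\varepsilon^{j+1}$ in case (b), and $\|g'-g\|\ge\varepsilon^{j+1}$ in case (c). Hence (4.3) holds for large $K$.

Suppose that $\zeta_j=\zeta'_j$. To estimate $R_0$ we may take $j=0$. Put $u=\kappa_0'-\kappa_0$. The terms of index $0$ contribute
$$\tfrac12\|u\|^2+\langle\kappa_0-q,u\rangle\ge\sum_i\big(\tfrac12u_i^2-2\Theta_i|u_i|\big).$$
In each later term of (4.4), the $i$-th coordinate of the first factor is at most $|u_i|+2\Theta_i$ in absolute value. For $x$ in place of $x'$, it is at most $2\Theta_i$. The $i$-th coordinates of the second factors have sum at most $4\Lambda_i$, and the quadratic terms have sum at most $m\varepsilon$. Therefore
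$$R_0\ge\sum_i\big(\tfrac12u_i^2-6\Theta_i|u_i|\big)-17m\varepsilon .$$
Each nonzero $u_i$ satisfies $|u_i|\ge J\Theta_i$, and at least one is nonzero. So $R_0\ge(J^2/4-17m)\varepsilon\ge\varepsilon$, and (4.3) holds again.

*Step 4. The dimension.* Let $f$ be given by Lemma 4.1, and put
$$P_0=\{p'\in\mathbb R^r:\|p'\|\le1/(4M)\}\times[-1,0]^{m-r}.$$
This set has nonempty interior and does not depend on $\varepsilon$ or $\alpha$. For $p\in P_0$, the greedy expansion provides digits $\kappa_j$ such that $p+q\in\mathbb R^r\times\{0\}$. Keep them fixed, and choose the $\zeta_j$ independently and uniformly in their classes. By Lemma 4.1, the distribution of $x$ is a probability measure on $I_r(f_p)$. We estimate it as for self-affine carpets [9].

Let $\beta$ be the largest probability of a single value of $\tau^2(\zeta_j)$. Consider a set of small diameter $\delta$, and let $j_1\le j_2$ be the largest integers with $\delta<w^{j_1}$ and $\delta<\rho^{j_2}$. On this set the digits $\zeta_j$ with $j<j_1$ are determined, and so are the values $\tau^2(\zeta_j)$ with $j<j_2$. Its measure is thus at most $\nu^{-j_1}\beta^{j_2-j_1}$. Since $j_2=2j_1/s+O(1)$, the mass distribution principle gives
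$$\dim_HI_r(f_p)\ge\frac{\log\nu+(2/s-1)\log(1/\beta)}{\log(1/w)} .$$

In case (b), $\beta\asymp w^d+\rho^{m-d}$. As $\varepsilon\to0$, the right-hand side tends to
$$d+(2/s-1)\min\{d,\,s(m-d)/2\}=D_\alpha .$$
In case (c), $\beta=1/\nu\asymp w^{sd}$, and the limit is $2d$.

*Step 5. Combining the examples.* Let $f^i=(a,\tilde g^i,\tilde F^i)$ be a sequence of examples with the same $r$ and with compact sets $S^i$, and let $p^i\in\mathbb R^m$. Choose points $x^i$ and smooth functions $\chi_i$ equal to $1$ near $x^i+S^i$, whose supports are disjoint and form a locally finite family. Put
$$f(x)=\Big(a(x),\ \sum_i\chi_i(x)\tilde g^i(x-x^i),\ \sum_i\chi_i(x)\big(\tilde F^i(x-x^i)-\langle p^i,x\rangle\big)\Big).$$
Near $x^i+S^i$, the function $f_p$ differs from a translate of $f^i_{p-p^i}$ by a constant.

For (a), take $p^i=0$ and let $\rho\to0$. For (b) and (c), combine every term of a sequence $\varepsilon\to0$ with every rational vector $p^i$. For $\alpha=0$ in (b), use in addition a sequence of exponents $\alpha'\downarrow0$; then $f\in C^1$ and $D_{\alpha'}\to D_0$. In (b) the map $h=a$ is a linear surjection, so $W(f_p)=W_d(f_p)$ by (1.3). □

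Theorem 4.1 uses perturbations along $e$. The following example shows that, for packing dimension, the terms $2d$ and $2d/(1+\alpha)$ remain the best bounds independent of $m$ when all linear perturbations are allowed.

**Example 4.1.** Let $0<\alpha<1$, $s=1+\alpha$, $k=m-d$ and $0<t<2md/(2d+sk)$. We construct $f\in C^{1,\alpha}$ such that $\dim_PW_d(f+L)\ge t$ for all small linear $L$. Note that the bound on $t$ tends to $2d/s$ as $m\to\infty$.

For small $w$ define $\rho=w^{s/2+\eta}$ and $\delta^m=w^{d+\eta}\rho^k$. Here $\eta>0$ is so small that $\rho,\delta\ge w$ and $w^{-d}\ge\delta^{-t}$. By a *plate* we mean a set
$$\{(z,b)\in\mathbb R^d\times\mathbb R^k:\|b-b_0\|\le\rho,\ \|z-z_0-Tb\|\le w\},\qquad\|z_0\|,\|b_0\|,\|T\|\le1 .$$
Pick one point, independently and uniformly, in each cube of the $\delta$-grid meeting $[-4,4]^m$. A plate with $\rho$ and $w$ halved misses all the points with probability at most $\exp(-cw^{-\eta})$. There is a family of $w^{-O(1)}$ halved plates such that every plate contains one of them. So, for small $w$, some choice $Y$ of the points meets every plate.

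Let $\chi\ge0$ be smooth, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Put $G_w(x)=-w^s\sum_{y\in Y}\chi((x-y)/w)$. The supports have bounded overlap, so the derivatives of $G_w$ of order $i=0,1,2$ are $O(w^{s-i})$. For a rapidly decreasing sequence $w_j$, the function
$$f(z,b)=(z,F(z,b)),\qquad F=\|b\|^2+\sum_jG_{w_j},$$
is therefore $C^{1,\alpha}$, and $\sum_jG_{w_j}$ is as small in $C^1$ as we wish.

For small $L$, the first $d$ components of $f+L$ have level sets $z=z_0+Tb$. On such a plane the last component is $F+\langle p,b\rangle$ plus a constant, where $T$ and $p$ are small. Any minimizer on the plane belongs to $W_d(f+L)$. To see this, move an arbitrary point to the plane in the $z$-direction and use (1.1) and the smallness of $F_z$ and $L$.

Let $\|z_0\|\le1$ and $w=w_j$. Omit from $F$ the terms $G_{w_i}$ with $i\ge j$, and let $v_0$ be the resulting minimum on the plane. It is attained at some $b_0$ with $\|b_0\|\le1$. The corresponding plate meets $Y$, so the minimum for the full function is at most $v_0+K_j\rho^2-w^s$, where $K_j$ depends only on $w_1,\dots,w_{j-1}$. We choose the sequence so that $K_j\rho^2\le w^s/2$ and $\sum_{i>j}\sup|G_{w_i}|<w^s/2$. Then every minimizer on the plane lies in the support of $G_w$, hence within $2w$ of $Y$.

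In any countable cover of $W_d(f+L)$ by bounded sets, some member $A$ contains minimizers for a set of $z_0$ of positive outer measure. One point of $Y$ serves a set of $z_0$ of measure $O(w^d)$. Hence $N(A,\delta)\gtrsim w^{-d}\ge\delta^{-t}$ for every $j$, which proves the claim.

Two questions are left open. We have not found the exact dimension for a fixed $m$ when all linear perturbations are allowed. Nor have we found it for $C^{1,\alpha}$ functions without the rank condition, when $0<\alpha<1$ and $m$ is below the bound in Theorem 4.1(c).

## References

[1] D. Bednařík and K. Pastor, Decrease of $C^{1,1}$ property in vector optimization. *RAIRO Oper. Res.* **43** (2009) 359–372.

[2] R. Beier, H. Röglin and B. Vöcking, The smoothed number of Pareto optimal solutions in bicriteria integer optimization, in *Proc. IPCO 2007*, Springer (2007) 53–67.

[3] W. de Melo, On the structure of the Pareto set of generic mappings. *Bol. Soc. Brasil. Mat.* **7** (1976) 121–126.

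[4] K.J. Falconer, Hausdorff dimension and the exceptional set of projections. *Mathematika* **29** (1982) 109–115.

[5] I. Ginchev, A. Guerraggio and M. Rocca, From scalar to vector optimization. *Appl. Math.* **51** (2006) 5–36.

[6] S. Ichiki, A refined transversality theorem on linear perturbations and its applications. arXiv:2101.00854.

[7] A. Lovison and F. Pecci, Hierarchical stratification of Pareto sets. arXiv:1407.1755.

[8] P. Mattila, *Geometry of sets and measures in Euclidean spaces*, Cambridge University Press, Cambridge (1995).

[9] C. McMullen, The Hausdorff dimension of general Sierpiński carpets. *Nagoya Math. J.* **96** (1984) 1–9.

[10] G.J. Minty, Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29** (1962) 341–346.

[11] A. Moitra and R. O'Donnell, Pareto optimal solutions for smoothed analysts. *SIAM J. Comput.* **41** (2012) 1266–1284.

[12] T. Orponen, On the dimension of visible parts. *J. Eur. Math. Soc.* **25** (2023) 1969–1983.

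[13] S. Smale, Global analysis and economics I: Pareto optimum and a generalization of Morse theory, in *Dynamical systems*, Academic Press, New York (1973) 531–544.

[14] E.M. Stein, *Singular integrals and differentiability properties of functions*, Princeton University Press, Princeton (1970).

[15] H. Whitney, A function not constant on a connected set of critical points. *Duke Math. J.* **1** (1935) 514–517.
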